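# Explaining Away by Selection Bias: Inclusion over All Finite Domains Is Undecidable, Even without Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can every distribution produced by one causal diagram also be produced by a rival diagram that invokes selection bias? Without selection, this is decidable in polynomial time, and local graph operations characterize the answer (Meek's conjecture, proved by Chickering). We show that for strictly positive distributions on finite domains of unspecified size, one selection node in the rival makes the question undecidable, although every other variable is observed. More precisely, the sets of domain sizes at which the rival can fail are exactly the recursively enumerable sets. The same holds for statistical distinguishability if the first diagram may have several selection nodes. Hence no effective system of sound graph operations characterizes inclusion under selection. With all variables binary, exact inclusion is decidable but NP-hard.

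## Section 1 (background)

We use the graphical representation of selection in (Bareinboim, Tian, and Pearl 2014), allowing any number of selection nodes.

**Definition 1 (selection diagram).** *A selection diagram G is a DAG on observed variables V and a possibly empty set **S** of binary childless nodes. A domain assignment X gives each v ∈ V a finite set of |v| ≥ 2 values. The model $\mathcal M_X(G)$ consists of the distributions P(V | **S** = 1), where P is strictly positive and Markov to G.*

The symbol for a node or a set also denotes its value. For a set A we write $|A|=\prod_{a\in A}|a|$, with $|\emptyset|=1$.

**Definition 2 (mimicry).** *Let G and H be diagrams over the same V. We say that H mimics G at X if $\mathcal M_X(G)\subseteq\mathcal M_X(H)$. It mimics G in the limit at X if $\mathcal M_X(G)$ lies in the closure of $\mathcal M_X(H)$. If X is not mentioned, the property is required at every X.*

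The second notion describes what samples can reveal. Rejection probabilities are continuous in the distribution, so under mimicry in the limit no test of H has power above its level against G. Conversely, a distribution outside the closure is separated from H by a consistent test. The closure also contains the distributions generated by tables with zeros, so this notion does not depend on positivity.

Mimicry underlies the impossibility proof in (Bareinboim, Tian, and Pearl 2014, Theorem 1). There, a biased distribution is matched by a second model whose selection node is disconnected, and binary variables suffice. We study the opposite direction. An investigator proposes G, and a critic attributes the data to a different diagram H and a biased sample. Is the critic's explanation always available?

When neither diagram has selection, H mimics G exactly when G can be turned into H by edge additions and covered edge reversals (Meek 1997; Chickering 2002). This theorem is the basis of greedy equivalence search. Under selection, ancestral graphs capture the conditional independences (Richardson and Spirtes 2002), but the models satisfy further constraints (Lauritzen 1999; Evans and Didelez 2015). Armen and Evans (2018) began a program of characterizing these models for use in structure learning. Carey et al. (2025), who also allow hidden variables, call inclusion *observational dominance*. They characterize interventional equivalence and give sufficient rules for observational equivalence.

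We prove that inclusion has no effective characterization (Theorems 1 and 2, Corollaries 1 and 2). The closest undecidability results concern implication between conditional independences (Kühne and Yashfe 2022; Li 2023), including those entailed jointly by two DAGs (Li 2024). Those proofs encode algebraic structures by functional dependences, which positivity excludes. We use the *numbers of values of the variables* as the unknowns of a Diophantine equation.

We rely on two classical theorems.

- **MRDP** (Matiyasevich 1970; Davis 1973). From a description of a recursively enumerable (r.e.) set $K\subseteq\mathbb N^k$, one can compute an integer polynomial R such that x ∈ K if and only if R(x, y) = 0 for some $y\in\mathbb N^l$.
- **Tarski (1951).** The first-order theory of the ordered field of reals is decidable.

## Section 2 (proofs)

The first statement below is essentially (Armen and Evans 2018, Theorem 4). We write $H_V$ for the subgraph of H on V.

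**Lemma 1.** *Let H have one selection node, with parent set W, and let Q be positive. Then $Q\in\mathcal M_X(H)$ if and only if P ∝ Qw is Markov to $H_V$ for some function w(W) > 0. If Q is in the closure of $\mathcal M_X(H)$, such a w exists with w ≥ 0 and w ≠ 0.*

*Proof.* For the equivalence, take w and P(S = 1 | W) inversely proportional. If $Q_n\to Q$ with $Q_n\in\mathcal M_X(H)$, scale the weights $w_n$ to have maximum 1 and pass to a convergent subsequence. The distributions Markov to a DAG form a closed set, being the image of a compact set of tables. □

**Definition 3 (size system).** *A size system is a finite set N of unknowns |a| ∈ {2, 3, …}, with finitely many inequalities of the form*

$$|D|<|B|\cdot\big\lceil |A|/|C|\big\rceil, \tag{1}$$

*where A, B, C, D are pairwise disjoint, possibly empty, subsets of N.*

**Lemma 2.** *For every r.e. set $K\subseteq\{2,3,\dots\}^k$, one can compute a size system whose solution set projects onto K.*

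*Proof.* Call a relation *definable* if it is a projection of the solution set of a size system. Definable relations are closed under conjunction and projection.

*Order.* Let p and q be products of distinct unknowns, with no unknown in common. Taking A = C = ∅ defines p < q.

*Ratios.* Let j be any product of distinct unknowns. We claim that p/q < 1 + 1/j if and only if there are fresh unknowns m, m′, l, l′ with

$$jl<m,\qquad m<m',\qquad l'<l,\qquad pm'<ql'\lceil m/l\rceil .$$

Suppose these hold, and put i = ⌈m/l⌉ − 1. Then i ≥ j and m/l > i, so

$$p/q<\frac{\lceil m/l\rceil}{m/l}<\frac{i+1}{i}\le 1+\frac1j .$$

Conversely, take m = jl + 1, m′ = m + 1 and l′ = l − 1. Then l′⌈m/l⌉/m′ tends to 1 + 1/j as l grows, which proves the claim.

*Products.* With j = q, the claim defines p ≤ q. So equality and multiplication are definable. By making copies, we may now use arbitrary monomials.

*Successor.* For y > x, we have y = x + 1 if and only if $y^2x<(x+1)^3$, because $(x+2)^2x>(x+1)^3$. This inequality holds exactly when some unknowns p, q satisfy p/q < 1 + 1/x and $y^2q^3<x^2p^3$.

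*Sums.* As observed by Robinson (1949), positive integers satisfy x + y = z if and only if $(xz+1)(yz+1)=z^2(xy+1)+1$.

Now apply MRDP, and shift the auxiliary unknowns to start at 2. Move the negative terms to the other side, multiply both sides by $x_1$, and add $x_1$ to both. Each side is then built from the unknowns by sums and products, with all intermediate values at least 2. □

The next lemma shows that (1) is the exact obstruction to cancelling a dependence by routing it through other variables. Let A, B, C, D be disjoint sets of variables. For each a ∈ A ∪ B, let $r_a$ be a further finite variable and let $Z_a(r_a,a)>0$ be given. Consider this equation for functions F and $g_a$:

$$\sum_{C,D}F(A,B,C,D)\prod_{a\in A}g_a(r_a,C,D)\prod_{a\in B}g_a(r_a,D)=\prod_{a\in A\cup B}\frac1{Z_a(r_a,a)}. \tag{2}$$

When $r_a$ has the same domain as a, let $Z_a^\epsilon$ be the stochastic matrix proportional to $1/(\epsilon+\mathbf 1[r_a=a])$.

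**Lemma 3.**

1. *If (1) fails, then (2) has a positive solution for all positive $Z_a$.*
2. *If (1) holds, then for all sufficiently small ε > 0, equation (2) with $Z_a=Z_a^\epsilon$ has no nonnegative solution.*

*Proof.* 1. Put L = ⌈|A|/|C|⌉. Since |D| ≥ |B|L, we can map the values of D onto the pairs (value of B, l) with 1 ≤ l ≤ L. We can also map the pairs (l, value of C) onto the values of A. Together these give a surjection $\phi=(\phi_a)$ from the values of (C, D) to those of (A, B). For a ∈ B, the component $\phi_a$ depends only on D.

Choose a positive matrix $E_a$ so close to the identity that the vector $f_a(r,\cdot)=E_a^{-1}\big(1/Z_a(r,\cdot)\big)$ is positive for every r. Set

$$g_a=f_a(r_a,\phi_a),\qquad F=\frac{\prod_a E_a(a,\phi_a)}{\#\,\phi^{-1}(\phi(C,D))}.$$

The left side of (2) becomes $\prod_a\sum_{a'}E_a(a,a')f_a(r_a,a')$, which equals the right side.

2\. Suppose solutions exist along a sequence ε → 0. Write $i=(r_a)_{a\in A}$ and $k=(r_a)_{a\in B}$. After absorbing a constant into F, equation (2) reads

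$$\sum_D\gamma_D(k)\,M_D(A,B;i)=\prod_{a\in A\cup B}\big(\epsilon+\mathbf 1[r_a=a]\big).$$

Here $\gamma_D=\prod_{a\in B}g_a$, and $M_D=\sum_CF\prod_{a\in A}g_a$ is a nonnegative matrix of rank at most |C|.

Rescale each $\gamma_D$ to sum to 1. If $\gamma_D=0$, replace $M_D$ by 0 and choose any probability vector. Nonnegativity then bounds every $M_D$, so we may pass to a limit, as in (Lim and Comon 2009). The rank bounds persist, and the right side becomes $\mathbf 1[i=A]\,\mathbf 1[k=B]$.

If $M_D(A,B;i)>0$ at some entry, then $\gamma_D(k)>0$ forces k = B. Thus each nonzero summand is supported on a single k. For a fixed k and B = k, the summands supported there add up to the identity matrix of order |A|. There are therefore at least ⌈|A|/|C|⌉ of them. Summing over k gives |D| ≥ |B|⌈|A|/|C|⌉, contrary to (1). □

We now build two diagrams in which the critic must solve (2) for at least one inequality of a given system. Write its inequalities as $(A_j,B_j,C_j,D_j)$ for j = 1, …, J.

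**The diagram G** has no selection node and consists of four parts.

- *Counters.* Each unknown a ∈ N is a root.
- *Readers.* Each counter a has two readers, $u_a$ and $r_a$. For each reader v of a, there is a path $a\to m_v\to v\to z_v$.
- *Switches.* There is a path $x\to s_0\to e_1\to s_1\to\cdots\to e_J\to s_J\to y$.
- *Checks.* For each j and each reader v of a counter in $A_j\cup B_j$, there is a check ρ = (j, v). It has three new nodes and the edges $v\to n_\rho\to c_\rho\leftarrow s_{j-1}$ and $s_j\to t_\rho$.

Each check ρ = (j, v) has a *view* $N_\rho\subseteq N$:

$$N_\rho=\begin{cases}\emptyset & v=u_a,\\ C_j\cup D_j & v=r_a,\ a\in A_j,\\ D_j & v=r_a,\ a\in B_j.\end{cases}$$

**The diagram H** has one selection node. Its parent set W consists of the counters, the readers and $s_0,\dots,s_J$. Let O = V ∖ W. The table gives a topological order of $H_V$ and the parents of each node.

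| Row | Nodes, in order | Parents in H |
|---|---|---|
| 1 | all $z_v$ | none |
| 2 | all counters and all $m_v$ | all earlier nodes |
| 3 | $x,y,e_1,\dots,e_J$ | all earlier nodes, except that y omits x |
| 4 | $c_\rho,t_\rho,n_\rho$, one check after another | all earlier nodes, except that $t_\rho$ omits $N\setminus N_\rho$ |
| 5 | $s_0,\dots,s_J$ | O and the preceding s-node, if any |
| 6 | all readers | O ∪ N |

A distribution *obeys* a row if each node in that row is independent of its other predecessors given its parents. It is Markov to $H_V$ if and only if it obeys all rows. Row 2 imposes nothing.

Let κ denote the conditional tables of G. Define

$$Z_v(v,a)=\sum_{m_v}\kappa(m_v|a)\kappa(v|m_v),\qquad T_j(s_{j-1},s_j)=\sum_{e_j}\kappa(e_j|s_{j-1})\kappa(s_j|e_j),$$

$$K_\rho(c|v,\sigma)=\sum_{n_\rho}\kappa(n_\rho|v)\,\kappa(c_\rho=c\mid n_\rho,s_{j-1}=\sigma).$$

We write ∘ for the entrywise product of matrices.

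**Lemma 4.** *Let Q be generated by positive tables on G, at any X. Let P ∝ Qw, with w(W) > 0.*

*(i) P obeys rows 5 and 6 if and only if w has the form*

$$w=F(N)\prod_{\text{readers }v}g_v(v,N)\prod_{j=1}^Jh_j(s_{j-1},s_j). \tag{3}$$

*When (3) holds, so do the following statements.*

*(ii) The law of the readers is proportional to $\sum_N\kappa(N)F(N)\prod_vg_vZ_v$. Given the readers, the $z_v$ are drawn independently from $\kappa(z_v|v)$.*

*(iii) The pair (x, y) is independent of the nodes in rows 1 and 2, and*

$$P(x,y)\propto\kappa(x)\sum_{s_0,\dots,s_J}\kappa(s_0|x)\prod_j(h_j\circ T_j)(s_{j-1},s_j)\;\kappa(y|s_J). \tag{4}$$

*(iv) For a check ρ = (j, v), the law of $t_\rho$ given its predecessors is proportional to*

$$\sum_{v,\sigma,\sigma'}\lambda(v)\,g_v(v,N)\,K_\rho(c_\rho|v,\sigma)\;\alpha(\sigma)\,h_j(\sigma,\sigma')\,\beta(\sigma')\,\kappa(t_\rho|\sigma'). \tag{5}$$

*The functions λ, α, β are positive. They may depend on the predecessors, but not on N or $c_\rho$.*

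*Proof.* (i) With O fixed, Q is a function of N times one-variable functions of the readers and the s-nodes. If P obeys rows 5 and 6, fix one value of O and divide the resulting factorization of P by Q. This gives (3).

Conversely, assume (3) and condition on O ∪ N. The s-nodes form a Markov chain whose law does not involve N. The readers are independent of this chain and of one another.

(ii), (iii) The three nodes of a check do not occur in w and have no children outside the check. Summing them out removes their tables. Once all checks are removed, the switch path shares no factor with the other nodes. Summing over the $m_v$ and the $e_j$ gives the two formulas.

(iv) Sum out the later checks, and then $n_\rho$, which produces $K_\rho$. All nodes of the earlier checks are held fixed, as are x, y and all m-, z- and e-nodes. Their tables and those of their children contribute only functions of N and one-variable functions of readers and s-nodes.

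Readers other than v sum to factors that do not involve $t_\rho$. Collect the one-variable factors of v into λ. Summing the switch path to the left of $s_{j-1}=\sigma$ and to the right of $s_j=\sigma'$ gives α and β. □

**Definition 4 (spectrum).** *Fix variables $Y_1,\dots,Y_k\in V$, with k ≥ 1. The spectrum of (G, H) is the set of tuples $(|Y_1|,\dots,|Y_k|)$ arising from assignments X at which H does not mimic G. The testable spectrum is defined in the same way, using mimicry in the limit.*

**Theorem 1.** *A set $K\subseteq\{2,3,\dots\}^k$ is the spectrum of a pair of selection diagrams if and only if it is r.e. The pair can be computed from a description of K, with no selection node in G and exactly one in H.*

*Proof.* (only if) For a fixed X, mimicry is a first-order sentence about real numbers. Enumerate the assignments X and apply Tarski's theorem.

(if) Take the size system of Lemma 2 and the diagrams above, designating the counters that project onto K. Fix the sizes of all counters. We show that they extend to an assignment at which mimicry fails exactly when they solve the system.

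**Case 1: inequality j fails.** Let the other domains and the positive tables κ be arbitrary. Lemma 3 gives a positive solution $F_0,g_a$ of (2) for inequality j, with $Z_a=Z_{r_a}$. Define w by (3) with the following factors:

- $F=F_0/\kappa(N)$;
- $g_{r_a}=g_a$ and $g_{u_a}=1$ for $a\in A_j\cup B_j$;
- $g_v=1/Z_v$ for all other readers;
- $h_j=1/T_j$ entrywise, and $h_i=1$ for i ≠ j.

Rows 5 and 6 hold by Lemma 4(i).

For a check ρ = (j, v), the function $g_v$ depends on N only through $N_\rho$, and hence so does (5). For a check (i, v) with i ≠ j, the sum (5) splits because $h_i=1$, and the factor involving N cancels on normalization. So row 4 holds.

Since $h_j\circ T_j$ is constant, (4) is a product, and row 3 holds.

Finally, by (2) and Lemma 4(ii), the law of the readers is proportional to $\prod_{a\in A_j\cup B_j}\sum_{a'}Z_{u_a}(u_a,a')$. The readers are therefore mutually independent, and row 1 holds. By Lemma 1, $Q\in\mathcal M_X(H)$.

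**Case 2: every inequality holds.** Call a positive, square, invertible stochastic matrix a *channel*. Call a table Γ(o | i, σ) with binary σ a *gate* if it is uniform for σ = 0 and a channel from i to o for σ = 1.

Let the nodes of the switch path and all $t_\rho$ be binary. Give each reader v, together with its nodes $m_v,z_v,n_\rho,c_\rho$, the domain of its counter. Let the roots be uniform, let each $c_\rho$ have a gate controlled by $s_{j-1}$, and let the remaining tables be channels, subject to $Z_{r_a}=Z_a^\epsilon$.

This last requirement can be met. The matrix $Z_a^\epsilon$ is a channel, and it equals $(Z_a^\epsilon E^{-1})E$, where both factors are channels if the channel E is close enough to the identity. Choose ε so small that Lemma 3(2) applies to every inequality.

Suppose that P ∝ Qw is Markov to $H_V$ for some w > 0. Then w has the form (3).

*Step 1: some $h_j$ is invertible.* By row 3, the 2 × 2 matrix (4) is singular. It is a product of 2 × 2 matrices, so some $h_j\circ T_j$ is singular. If $h_j$ had rank one, then $h_j\circ T_j$ would be a positive diagonal rescaling of the invertible matrix $T_j$. So $h_j$ is invertible. Fix this j.

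*Step 2: the readers checked by j use only their views.* Let ρ = (j, v). Fix all predecessors of $t_\rho$ except N and $c_\rho$. Let $\pi_N$ be the distribution of v proportional to $\lambda(v)g_v(v,N)$.

In (5), the vector

$$\Big(\sum_v\pi_N(v)K_\rho(c_\rho|v,\sigma)\Big)_{\sigma=0,1}$$

is multiplied by a fixed invertible matrix. The conditional law of $t_\rho$ thus determines this vector up to scale. Since $K_\rho$ is a gate, the first entry is $1/|c_\rho|$, which fixes the scale. The second entries, as $c_\rho$ varies, determine $\pi_N$.

By row 4, $\pi_N$ therefore depends only on $N_\rho$. After moving a function of N into F, we may assume that $g_v=g_v(v,N_\rho)$.

*Step 3: equation (2) has a solution.* By row 1 the $z_v$ are mutually independent. Inverting their channels shows that the readers are too.

Drop the index j from the four sets. In Lemma 4(ii), sum out the readers not checked by j and the counters outside A ∪ B ∪ C ∪ D. This replaces κF by a function F′(A, B, C, D). The law of the remaining readers is proportional to

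$$\prod_ag_{u_a}(u_a)\sum_{A,B}\Theta(A,B,r)\prod_aZ_{u_a}(u_a,a),\qquad\text{where }\ \Theta=\sum_{C,D}F'\prod_ag_{r_a}Z_{r_a}. \tag{6}$$

All products here run over a ∈ A ∪ B. Expression (6) is a product of one-variable functions. Inverting the channels $Z_{u_a}$ gives $\Theta=\mu(A,B)\prod_a\nu_a(r_a)$, with positive factors.

Hence F′/μ and $g_{r_a}/\nu_a$ solve (2), contradicting Lemma 3(2). So $Q\notin\mathcal M_X(H)$. □

**Remark.** Step 1 uses w > 0. In the limit, the critic can concentrate a node of W on one value and thereby block a path. The next proof prevents this with an idea from (Evans and Didelez 2015): independence of the parents of a collider can determine how the collider was reweighted.

**Theorem 2.** *A set $K\subseteq\{2,3,\dots\}^k$ is the testable spectrum of a pair of selection diagrams if and only if it is r.e. The pair can be computed from a description of K, with several two-parent selection nodes in the first diagram and exactly one selection node in the second.*

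*Proof.* (only if) Membership in a closure is also a first-order condition, so the argument of Theorem 1 applies.

(if) Obtain $G^*$ from G by four changes.

1. Add a node $a_*$. Replace each path $a\to m_{u_a}\to u_a$ by $u_a\to m_{u_a}\to a\leftarrow a_*$.
2. Replace each edge $m_{r_a}\to r_a$ by a selection node with parents $m_{r_a}$ and $r_a$.
3. For each reader v, replace $v\to z_v$ by $z_v\to v\leftarrow z'_v$. Give $a_*$ two such parents as well.
4. Replace the switch path by $x=e_0\to s_1\leftarrow e_1\to\cdots\to s_J\leftarrow e_J=y$. In a check (j, v), attach both $c_\rho$ and $t_\rho$ to $s_j$.

Define $H^*$ by the same table, with these adjustments. Row 1 contains all z- and z′-nodes. Row 3 is $x,y,e_1,\dots,e_{J-1}$. Row 5 is $s_1,\dots,s_J$, each with parent set O. The node $a_*$ is treated as a member of N and W, and it belongs to no view.

Let $Z_{r_a}(r_a,a)$ and $Z_{u_a}(u_a,a,a_*)$ be the factors obtained by summing out the corresponding m-nodes. The latter is a conditional distribution of a.

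With O fixed, Q is again a function of N times one-variable functions. So the proof of Lemma 4 applies, with one-variable factors $h_j(s_j)$ in (3). It gives the following.

- **(ii′)** Put $\Omega=\sum_{N\setminus\{a_*\}}F\prod_vg_vZ_v$, a function of the readers and $a_*$. The law of the nodes in row 1 is proportional to the sum over those variables of $\Omega\prod_v\kappa(z_v)\kappa(z'_v)\kappa(v|z_v,z'_v)$. This product includes $v=a_*$.
- **(iii′)** The pair (x, y) is independent of rows 1 and 2. Its law is the product, with positive diagonal factors interspersed, of the matrices $L_j(e_{j-1},e_j)=\sum_{s_j}\kappa(s_j|e_{j-1},e_j)h_j(s_j)$.
- **(iv′)** The law of $t_\rho$ given its predecessors is proportional to $\sum_{v,\sigma}\lambda(v)g_v(v,N)K_\rho(c_\rho|v,\sigma)\alpha(\sigma)h_j(\sigma)\kappa(t_\rho|\sigma)$.

**Case 1: inequality j fails.** Take $F=F_0$ and the same choices of $g_v$ as in Theorem 1. Let $h_j=1$. For i ≠ j, let $h_i$ be 1 at one value $s_i^\circ$ and η > 0 elsewhere. Call the resulting weight $w_\eta$, and let $P_\eta\propto Qw_\eta$.

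Rows 5 and 6 hold as before. By (2), Ω is proportional to $\prod_{a\in A_j\cup B_j}\sum_{a'}Z_{u_a}(u_a,a',a_*)=1$, so row 1 holds. The matrix $L_j$ is constant, so row 3 holds. The checks (j, v) satisfy row 4 because each $g_v$ uses only its view.

For a check (i, v) with i ≠ j, the conditional law in (iv′) tends to the positive distribution $\kappa(t_\rho|s_i^\circ)$ as η → 0. Replace these conditionals by their limits in the chain-rule factorization of $P_\eta$.

The result $P'_\eta$ is positive and Markov to $H^*_V$, and $P'_\eta/P_\eta\to1$ pointwise. So $P'_\eta/w_\eta$, normalized, lies in $\mathcal M_X(H^*)$ and converges to Q.

**Case 2: every inequality holds.** Keep the domains of Case 2 of Theorem 1. Let $a_*$, its parents and all $z'_v$ be binary. Use gates for $\kappa(v|z_v,z'_v)$, $\kappa(a|m_{u_a},a_*)$, $\kappa(s_j|e_{j-1},e_j)$ and $\kappa(c_\rho|n_\rho,s_j)$. Let the roots be uniform and the other tables be channels. Use the earlier table $\kappa(r_a|m_{r_a})$ as the selection probability, so that $Z_{r_a}=Z_a^\epsilon$ again.

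We need one property of a gate Γ:

> (∗) The linear map $\omega\mapsto\sum_o\Gamma(o|i,\sigma)\omega(o)$ is injective. If ω ≥ 0 is nonzero and its image has rank one as a matrix in (i, σ), then ω is constant.

Indeed, the column σ = 1 determines ω. The column σ = 0 is a positive constant, so rank one forces the other column to be constant. The inverse of a channel preserves constants.

Suppose that Q is in the closure of $\mathcal M_X(H^*)$, and take w ≥ 0 from Lemma 1. Dividing the factorization of P by Q at one value of O gives (3) with nonnegative factors. None of the vectors $h_j$ or $g_v(\cdot,N)$ is zero, since each is a conditional distribution divided by a positive function. Formulas (ii′) and (iii′) remain valid, and (iv′) is valid wherever F(N) > 0.

By row 3, some $L_j$ is singular. By (∗), $h_j$ is a positive constant. The matrix $\alpha(\sigma)h_j(\sigma)\kappa(t_\rho|\sigma)$ is then invertible, so Step 2 of Theorem 1 applies on the support of F. Without changing w, we may assume that $g_v=g_v(v,N_\rho)$ for every check ρ = (j, v).

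By row 1, the pairs $(z_v,z'_v)$ are mutually independent. Injectivity in (∗) makes Ω a product of one-variable functions, which we may take to be nonnegative. The two members of each pair are also independent, so (∗) makes each factor constant. Thus Ω is a positive constant.

Sum Ω over the readers not checked by j. The result is still a positive constant, and it has the form (6), where F′, Θ and $Z_{u_a}$ now also depend on $a_*$.

At $a_*=0$, the $Z_{u_a}$ do not depend on $u_a$, so $\prod_ag_{u_a}$ is a positive constant. At $a_*=1$, the $Z_{u_a}$ are channels, so Θ is a positive constant. After rescaling F′, this is a nonnegative solution of (2), contradicting Lemma 3(2). □

**Corollary 1.** *Deciding whether H mimics G over all finite domains is $\Pi^0_1$-complete, and hence undecidable, even if G has no selection node and H has one. The same holds for mimicry in the limit if G may have several selection nodes. In both problems, no computable function of the diagrams bounds the domain sizes needed to exhibit a failure.*

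*Proof.* Failure is r.e. by Tarski's theorem. Mimicry holds exactly when the corresponding spectrum is empty, and emptiness of an r.e. set is $\Pi^0_1$-complete. A computable bound would leave only finitely many assignments to check. □

**Corollary 2 (no Meek theorem under selection).** *Let $\mathcal R$ be any r.e. collection of transformations G → G′ such that G′ mimics G over all finite domains. Then there are G without selection and H with one selection node such that H mimics G, but no sequence of transformations in $\mathcal R$ leads from G to H.*

*Proof.* Otherwise, enumerating the sequences would enumerate a $\Pi^0_1$-complete set. □

The same argument excludes any sound and complete effective proof system, for either notion of mimicry.

**Remark.** Spectra need not be monotone. For example, there is a pair of diagrams with a variable Y such that data from the first can refute the second, for a suitable choice of the other domains, exactly when Y has a prime number of values.

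Our constructions give the selection node of H an unbounded number of parents. They concern one-way inclusion on finite domains, and we make no claim about equality of models or about continuous variables.

## Section 3 (algorithm)

Although mimicry cannot be decided, its failures can be listed.

**Procedure List-Failures(G, H)**

1. If H has no selection node, fix a topological order of H.

   (a) For each v, test whether $Pa_H(v)$ and the selection nodes of G together d-separate v, in G, from its other predecessors.

   (b) If all tests pass, report mimicry. Otherwise, report failure at every X.

2. If H has a selection node, enumerate the assignments X. Decide each inclusion $\mathcal M_X(G)\subseteq\mathcal M_X(H)$ by Tarski's procedure, and output those X at which it fails.

Step 1 runs in polynomial time and uses only standard facts. The tested independences define the model of H, and d-separation is sound. If a test fails, then at any X some positive tables show a dependence given some value of **S** (Meek 1995). Relabeling the values of the selection nodes makes that value **S** = 1.

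So the direction used in (Bareinboim, Tian, and Pearl 2014), where the rival has no selection, is easy and insensitive to the domains. By Corollary 1, Step 2 cannot be replaced by a terminating test. Even its first iteration is hard.

**Theorem 3.** *Deciding whether H mimics G at the all-binary assignment is NP-hard, even if G has no selection node and H has one.*

*Proof.* We reduce from two-coloring a family of triples so that no triple is monochromatic, which is NP-complete (Lovász 1973).

For each element i, the diagram G has a path $s_i\to e_i\to s'_i$, with transition matrix $T_i$ from $s_i$ to $s'_i$. For each triple (i, j, k), it has two copies of a gadget on six new nodes:

$$s_i\to x,\qquad s'_i\to n\to c\leftarrow s_j,\qquad s'_j\to n'\to c'\leftarrow s_k,\qquad s'_k\to y .$$

In H, the selection parents W are all the $s_i$ and $s'_i$. Order O = V ∖ W by listing the first copies, then the $e_i$, then the second copies. List each gadget consecutively as c, c′, x, y, n, n′.

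Each node of O has all earlier nodes as parents, except that each y omits the x of its own gadget. The nodes of W come last. The parents of $s_i$ are O, and those of $s'_i$ are $O\cup\{s_i\}$.

As in Lemma 4, the conditions on W hold exactly when $w=\prod_ih_i(s_i,s'_i)$. Consider the law of a pair (x, y) given the other predecessors of y. Later gadgets sum out, and earlier gadgets contribute one-variable factors. This law is therefore a product of 2 × 2 matrices along the gadget.

For a first copy, these matrices include $h_i\circ T_i$, $h_j\circ T_j$ and $h_k\circ T_k$. For a second copy, they include $h_i$, $h_j$ and $h_k$. The others are positive diagonal matrices or come from the gadget's own tables.

Given a valid coloring, take $h_i=1/T_i$ entrywise for red i and $h_i=1$ for blue i. Every product then contains a constant matrix, so H mimics G.

Conversely, suppose H mimics G. Use gates at c and c′ and channels at all other non-root nodes, so that each gadget's own matrices are invertible. Take w from Lemma 1, and color i red exactly when $h_i$ is invertible. The second copy forces a blue element in every triple. The first copy forces a singular $h_i\circ T_i$, and hence a red element. □

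## References

Armen, A. P., and Evans, R. J. 2018. Towards characterising Bayesian network models under selection. arXiv:1811.05530.

Bareinboim, E.; Tian, J.; and Pearl, J. 2014. Recovering from selection bias in causal and statistical inference. In *Proceedings of the 28th AAAI Conference on Artificial Intelligence*, with supplemental material.

Carey, R.; Ansanelli, M. M.; Wolfe, E.; and Evans, R. J. 2025. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.

Chickering, D. M. 2002. Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3:507–554.

Davis, M. 1973. Hilbert's tenth problem is unsolvable. *American Mathematical Monthly* 80:233–269.

Evans, R. J., and Didelez, V. 2015. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*.

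Kühne, L., and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S. L. 1999. Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University.

Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69(6).

Li, C. T. 2024. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Lim, L.-H., and Comon, P. 2009. Nonnegative approximations of nonnegative tensors. *Journal of Chemometrics* 23:432–441.

Lovász, L. 1973. Coverings and colorings of hypergraphs. In *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Matiyasevich, Y. 1970. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR* 191:279–282.

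Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 411–418.

Meek, C. 1997. *Graphical Models: Selecting Causal and Statistical Models*. Ph.D. Dissertation, Carnegie Mellon University.

Richardson, T., and Spirtes, P. 2002. Ancestral graph Markov models. *Annals of Statistics* 30:962–1030.

Robinson, J. 1949. Definability and decision problems in arithmetic. *Journal of Symbolic Logic* 14:98–114.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. Berkeley: University of California Press.
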